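# Sharp lower bounds for weighted regularization of equilibrium and fixed point problems for an infinite family of strictly pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Buong approximate the minimum-norm common solution $u^*$ of an equilibrium problem and countably many fixed point problems by regularizing a weighted sum. We determine how slowly the largest normalized fixed point residual can decay when the summable weights are chosen with full knowledge of the problem. Every finite family, whatever its size, has weights of sum one for which this residual is at most $\sqrt\alpha\,\|u^*\|$ for all regularization parameters $\alpha$. For infinite families there is no general rate. For each $\alpha\in(0,1]$ we construct nonexpansive mappings of $\ell^2$ with $\|u^*\|\le1$ whose residual is at least an absolute positive constant for all weights of sum one. We then prove an exact test: a positive nondecreasing function $\rho$ bounds the residual of some problem from below, for every admissible choice of weights and all sufficiently small $\alpha$, if and only if $\int_0^1\rho(\alpha)^2\,d\alpha/\alpha<\infty$. For the iteration of Kim and Buong, under their parameter conditions, the corresponding test for a positive nonincreasing sequence is $\sum\rho_n^2/n<\infty$.

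**MSC:** 47H05; 47H09; 47J25

**Keywords:** regularization; common fixed points; optimal weights; lower bounds; Lipschitz retraction

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $G:C\times C\to\mathbb R$, we write $\mathrm{EP}(G)$ for the set of $u\in C$ with $G(u,v)\ge0$ for all $v\in C$.

**Assumption A** For all $u,v,z\in C$, we have $G(u,u)=0$, $G(u,v)+G(v,u)\le0$ and $\limsup_{t\downarrow0}G((1-t)u+tz,v)\le G(u,v)$, and $G(u,\cdot)$ is convex and lower semicontinuous.

A mapping $B$ is firmly nonexpansive if $\|Bx-By\|^2\le\langle Bx-By,x-y\rangle$ on its domain. Under Assumption A, for each $x\in H$ exactly one point $z=T_0x\in C$ satisfies $G(z,v)+\langle z-x,v-z\rangle\ge0$ for all $v\in C$. The mapping $B_0=I-T_0$ is firmly nonexpansive, and its zero set is $\mathrm{EP}(G)$ [2].

For $i\ge1$, let $T_i:C\to H$ be $\lambda_i$-strictly pseudocontractive [3], with $0\le\lambda_i<1$. Equivalently,
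$$B_i=\frac{1-\lambda_i}{2}(I-T_i)$$
is firmly nonexpansive. By a *problem* we mean such data with
$$\mathcal S=\mathrm{EP}(G)\cap\bigcap_{i\ge1}F(T_i)\ne\emptyset,$$
where $F(T_i)$ is the fixed point set. The element of least norm in $\mathcal S$ is denoted by $u^*$.

Let $\ell^1_+$ be the cone of nonnegative summable sequences $w=(w_i)_{i\ge1}$, and let $|\cdot|$ be the $\ell^1$ norm. Put $F_w=B_0+\sum_{i\ge1}w_iB_i$. For $\alpha>0$, the mapping $F_w+\alpha I$ is Lipschitz and strongly monotone, so there is a unique $u=u_\alpha(w)\in C$ with
$$\langle F_wu+\alpha u,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
We call $w\in\ell^1_+$ *admissible* if all $w_i>0$. With $w_i=2\gamma_i/(1-\lambda_i)$, admissibility is condition (2.2) of Kim and Buong [1], and (1.1) is their regularized problem. Their iteration is
$$z_{n+1}=P_C\bigl(z_n-\beta_n(F_wz_n+\alpha_nz_n)\bigr),\quad z_0\in C,\tag{1.2}$$
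with positive parameters satisfying
$$\alpha_n\to0,\quad\frac{|\alpha_n-\alpha_{n+1}|}{\alpha_n^2\beta_n}\to0,\quad\sum_n\alpha_n\beta_n=\infty,\quad\limsup_n\frac{\beta_n(2+|w|+\alpha_n)^2}{\alpha_n}<1.\tag{1.3}$$

**Theorem 1.1** [1] *If $w$ is admissible, then $u_\alpha(w)\to u^*$ as $\alpha\to0$. If (1.3) also holds, then $z_n\to u^*$.*

We measure how well $x\in C$ solves all the fixed point problems by the residual
$$r(x)=\sup_{i\ge1}\|B_ix\|.$$
This function is 1-Lipschitz and vanishes at $u^*$. Hence $r(u_\alpha(w))\to0$ and $r(z_n)\to0$ in Theorem 1.1. We ask what rate can be added to this conclusion.

The replacement of a countable family by one weighted sum goes back to Bruck [4], and (1.2) is an iterative regularization method of the kind studied by Bakushinskii [5]. Other convergent schemes for countable families are given in [6, 7].

For a single Lipschitz monotone operator, Chen [8] obtains a residual of order $n^{-1/2}$ for the regularized forward step. Applied to a weighted sum, such a bound concerns the sum and not its individual terms. For a finite family, Sipoş [9] obtains rates for each mapping that depend on a lower bound for the weights. Rates for countable families are known under compatibility conditions between the mappings [10] or under weighted error bounds [11].

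Without further hypotheses, the proof in [1] gives $\|B_iu_\alpha(w)\|^2=O(\alpha/w_i)$, which is not uniform in $i$. If the weights are fixed first, slow examples are easy to make: one assigns the important mappings to indices with tiny weights. Such examples say nothing about well-chosen weights. Here **the problem is fixed first, and the weights may depend on it in any way**. We know of no earlier lower bound in this setting that separates infinite families from finite ones. We prove the following.

- Every finite family has weights with $|w|=1$ and $r(u_\alpha(w))\le\sqrt\alpha\,\|u^*\|$ for all $\alpha$ (Theorem 2.7).
- For each $\alpha\in(0,1]$, some infinite family on $\ell^2$ with $\|u^*\|\le1$ has $r(u_\alpha(w))\ge c$ whenever $|w|=1$. Here $c>0$ is absolute (Theorem 2.8).
- The monotone lower bounds that can be forced for all admissible weights, and for all small $\alpha$ or all large $n$, are exactly those passing the tests in the abstract (Theorems 2.9 and 3.1).

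In our examples $C=H=\ell^2$ and $G=0$, so $B_0=0$. By a *family on $\ell^2$* we mean a sequence of firmly nonexpansive mappings $B_i:\ell^2\to\ell^2$ with a common zero. It defines a problem for any prescribed $\lambda_i\in[0,1)$, including $\lambda_i=0$, through $T_i=I-2B_i/(1-\lambda_i)$. Since $\|x-T_ix\|\ge2\|B_ix\|$, our lower bounds also hold for $\sup_i\|x-T_ix\|$.

Several borrowed ideas enter the proofs. The examples rest on the failure of the Brouwer theorem for Lipschitz mappings in infinite dimensions [12, 13]. Separating unit vectors by Gaussian threshold tests is a device from randomized rounding [14]. The small auxiliary vector $h$ in Lemma 2.6 is modeled on the catalyst of Belovs and Yolcu [15] in quantum query complexity. Lemma 2.5 measures progress by the growth of the norm, as in Haugazeau's method (see [16]).

## 2 Main results

We use three known results.

**Lemma 2.1** [12] *There is a Lipschitz retraction of the closed unit ball of $\ell^2$ onto its unit sphere.*

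Let $R$ be such a retraction, with Lipschitz constant $\kappa$, and put $\Phi(y)=-R(y/\max\{1,\|y\|\})$. Then $\Phi:\ell^2\to\ell^2$ is $\kappa$-Lipschitz, and
$$\|\Phi(y)\|=1,\qquad\langle y,\Phi(y)\rangle\le1,\quad\forall y\in\ell^2.\tag{2.1}$$
Indeed, the inner product equals $-\|y\|$ when $\|y\|\ge1$.

**Lemma 2.2** [16, 17] *Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator $M$. The mapping $D=I-(I+M)^{-1}$ is firmly nonexpansive on all of $H$, and $D(x+p)=p$ whenever $p\in Mx$.*

**Lemma 2.3** [18] *Let $E_1,\dots,E_N$ be closed subsets of the simplex of probability vectors in $\mathbb R^N$. If every $p$ in the simplex belongs to some $E_i$ with $p_i>0$, then $\bigcap_iE_i\ne\emptyset$.*

The next lemma sharpens slightly the standard estimates used in [1].

**Lemma 2.4** *Let $w,w'\in\ell^1_+$ and $\alpha,\beta>0$. Write $u_\alpha=u_\alpha(w)$.*

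(i) *$\|u_\alpha\|^2+\|u_\alpha-u^*\|^2\le\|u^*\|^2$, and $\|B_0u_\alpha\|^2+\sum_{i\ge1}w_i\|B_iu_\alpha\|^2\le\alpha\|u^*\|^2/4$.*

(ii) *$\alpha\|u_\alpha(w)-u_\beta(w')\|\le(|\alpha-\beta|+|w-w'|)\|u^*\|$.*

(iii) *If $\beta<\alpha$, then*
$$\sum_{i\ge1}w_i\|B_iu_\alpha-B_iu_\beta\|^2\le\frac{\alpha-\beta}{2}\bigl(\|u_\beta\|^2-\|u_\alpha\|^2\bigr).$$
*In particular, $\|u_\beta\|\ge\|u_\alpha\|$.*

*Proof* Taking $v=u^*$ in (1.1) gives
$$\|B_0u_\alpha\|^2+\sum_{i\ge1}w_i\|B_iu_\alpha\|^2\le\alpha\langle u_\alpha,u^*-u_\alpha\rangle.$$
The inner product therefore lies in $[0,\|u^*\|^2/4]$, and (i) follows.

Put $u=u_\alpha(w)$ and $u'=u_\beta(w')$. Adding their variational inequalities gives
$$\langle F_wu-F_{w'}u'+\alpha u-\beta u',u-u'\rangle\le0.\tag{2.2}$$
Since $F_w$ is monotone, $\alpha\|u-u'\|\le\|(F_w-F_{w'})u'\|+|\alpha-\beta|\|u'\|$. Both $\|u'\|$ and $\|B_iu'\|$ are at most $\|u^*\|$ by (i), which proves (ii).

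For (iii), take $w'=w$ in (2.2), and use firm nonexpansiveness and the identity
$$\langle\alpha u-\beta u',u-u'\rangle=\frac{\alpha+\beta}2\|u-u'\|^2+\frac{\alpha-\beta}2\bigl(\|u\|^2-\|u'\|^2\bigr).\qquad\square$$

A large residual can be converted into an increase of the norm by a small change of the weights.

**Lemma 2.5** *For every $w\in\ell^1_+$ and $\alpha>0$, there are $w'\in\ell^1_+$ and $\alpha'\in(0,\alpha/9]$ such that $|w'-w|\le\alpha/9$ and*
$$\|u_{\alpha'}(w')\|^2-\|u_\alpha(w)\|^2\ge\frac1{400}\,r(u_\alpha(w))^2\log\frac\alpha{\alpha'}.$$

*Proof* Put $u=u_\alpha(w)$ and $\beta=\alpha/9$. Choose $i\ge1$ with $\varepsilon:=\|B_iu\|\ge r(u)/2$, and obtain $w'$ from $w$ by adding $\beta$ to $w_i$. Let $y_j=u_{\beta8^{-j}}(w')$ for $j\ge0$, and let $d=y_0-u$.

By (2.2) and the monotonicity of $F_w$ and $B_i$,
$$9\langle u,d\rangle\ge\langle B_iy_0+y_0,d\rangle\ge\langle B_iu+u,d\rangle.$$
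Hence $8\langle u,d\rangle\ge-\varepsilon\|d\|$, and
$$\|y_0\|^2-\|u\|^2\ge\|d\|^2-\frac\varepsilon4\|d\|\ge\frac12\|d\|^2-\frac{\varepsilon^2}{32}.\tag{2.3}$$

Put $\delta_0=\|B_iy_0-B_iu\|\le\|d\|$ and $\delta_j=\|B_iy_j-B_iy_{j-1}\|$ for $j\ge1$. Since $w_i'\ge\beta$, Lemma 2.4(iii) gives
$$\|y_j\|^2-\|y_{j-1}\|^2\ge2\cdot8^{j-1}\delta_j^2,\quad j\ge1.\tag{2.4}$$
By Lemma 2.4(i), $B_iy_j\to0$. Thus $\sum_{j\ge0}\delta_j\ge\varepsilon$, and $\delta_j\ge2^{-j-1}\varepsilon$ for some $j\ge0$. For this $j$, (2.3) and (2.4) yield
$$\|y_j\|^2-\|u\|^2\ge2^{j-4}\varepsilon^2-\frac{\varepsilon^2}{32}\ge\frac{(j+1)\,r(u)^2}{128}.$$
Take $\alpha'=\beta8^{-j}$ and note that $\log(\alpha/\alpha')\le3(j+1)$. $\square$

The following lemma is the core of the examples. Given any average of certain projections, it produces a unit vector that the average almost annihilates, although one of the projections almost fixes it. Properties (c) and (d) will let us realize this vector, approximately, inside a regularized solution. Put $q=(10/9)^{1/3}$.

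**Lemma 2.6** *There is an absolute constant $\Gamma>0$ with the following property. For every integer $N\ge1$, there are separable infinite-dimensional Hilbert spaces $X,Y$, a nonempty set $V$, orthogonal projections $P_v$ on $X$, and bounded skew-adjoint operators $K_v$ on $Y$, for $v\in V$. To each finitely supported probability vector $w$ on $V$ there correspond $\xi\in X$, $h\in Y$ and $\psi\in V$ such that, with $P_w=\sum_vw_vP_v$ and $K_w=\sum_vw_vK_v$,*

(a) *$\|\xi\|=1$ and $\|h\|\le1/20$;*

(b) *$\|P_w\xi\|\le q^{-N}$ and $\|P_\psi\xi\|\ge0.99$;*

(c) *$\sum_vw_v\|K_vh\|^2\le\Gamma q^N$;*

(d) *if $\xi',h'$ correspond to $w'$, then $\|\xi-\xi'\|^2\le-4\langle K_wh-K_{w'}h',h-h'\rangle$.*

*Proof* **Step 1. Gaussian tests.** Let $\Omega=\mathbb R^{\mathbb N}$ carry the standard Gaussian product measure. Each $\Omega^k$ carries the corresponding product measure, and $\Omega^0$ is a point. For $g\in\Omega$ and $a\in\ell^2$, put $[g,a]=\sum_lg_la_l$ if the series converges, and $[g,a]=0$ otherwise. This function is jointly Borel. Let
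$$\varphi_a(g)=\exp\bigl([g,a]/2-\|a\|^2/4\bigr).$$
The Gaussian moment generating function gives
$$\int_\Omega\varphi_a\varphi_b=\exp\bigl(-\|a-b\|^2/8\bigr).\tag{2.5}$$
It also shows that, under the probability density $\varphi_a^2$, the variable $[g,e]$ is normal with mean $\langle a,e\rangle$ and variance one, for each unit vector $e$.

For unit vectors $e,e'$ and $\Lambda\ge20$, we claim that
$$\int_{[g,e]\ge\Lambda/2}\varphi_{\Lambda e'}^2\le0.82+0.8\langle e,e'\rangle,\qquad\int_{[g,e]<\Lambda/2}\varphi_{\Lambda e}^2\le\frac2{\Lambda^2}.\tag{2.6}$$
A standard normal variable exceeds $t>0$ with probability at most $1/(2t^2)$, which gives the second inequality. The first is trivial if $\langle e,e'\rangle\ge1/4$. Otherwise its left side is at most $8/\Lambda^2\le0.02$, and its right side is at least $0.02$.

**Step 2. The projections.** For $0\le k<N$, put $\Lambda_k=20(N-k)$. Let $V$ be the set of tuples $v=(v_0,\dots,v_{N-1})$, where $v_k$ is a Borel map from $\Omega^k$ to the unit sphere of $\ell^2$. Define indicator functions $\chi_k^v$ on $\Omega^k$ by
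$$\chi_0^v=1,\qquad\chi_{k+1}^v(\omega,g)=\chi_k^v(\omega)\,\mathbf 1\{[g,v_k(\omega)]\ge\Lambda_k/2\}.$$
Thus $\chi_k^v$ records whether $v$ has passed the first $k$ tests. Let $X=L^2(\Omega^N)$, and let $P_v$ be multiplication by $\chi_N^v$.

Given $w$, define on $\Omega^k$
$$\mu_k=q^k\sum_vw_v\chi_k^v\quad(k\le N),\qquad y_k=q^k\sum_vw_v\chi_k^vv_k,\quad\psi_k=\Phi(10y_k)\quad(k<N).$$
Then $\psi=(\psi_0,\dots,\psi_{N-1})$ belongs to $V$. We have $\|y_k\|\le\mu_k$, and $\langle y_k,\psi_k\rangle\le0.1$ by (2.1). Put
$$\xi_0=1,\qquad\xi_{k+1}(\omega,g)=\xi_k(\omega)\,\varphi_{\Lambda_k\psi_k(\omega)}(g),\qquad\xi=\xi_N.$$
By (2.5) and Fubini's theorem, each $\xi_k^2$ is a probability density.

We show by induction that
$$\int\xi_k^2\mu_k^p\le1,\quad p=1,2,3,\quad0\le k\le N.\tag{2.7}$$
By Hölder's inequality it suffices to treat $p=3$. The case $k=0$ holds because $\mu_0=1$. For fixed $\omega\in\Omega^k$, we have $\mu_{k+1}(\omega,g)\le q\mu_k(\omega)$. Moreover, (2.6) gives
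$$\int_\Omega\varphi_{\Lambda_k\psi_k}^2\,\mu_{k+1}(\omega,\cdot)\le q\bigl(0.82\mu_k+0.8\langle y_k,\psi_k\rangle\bigr)\le q(0.82\mu_k+0.08).$$
Therefore
$$\int\xi_{k+1}^2\mu_{k+1}^3\le q^3\int\xi_k^2\bigl(0.82\mu_k^3+0.08\mu_k^2\bigr)\le0.9q^3=1.$$

Since $P_w\xi=q^{-N}\mu_N\xi_N$, (2.7) proves the first part of (b). The second part follows from (2.6) and a union bound over the tests:
$$\|P_\psi\xi\|^2\ge1-\sum_{k<N}\frac2{\Lambda_k^2}\ge1-\frac1{200}\sum_{j\ge1}j^{-2}\ge0.99.$$

Let primes denote the objects associated with $w'$. Applying (2.5) at each level and telescoping, we obtain
$$\begin{aligned}\|\xi-\xi'\|^2&=2\sum_{k<N}\int\xi_k\xi_k'\Bigl(1-e^{-\Lambda_k^2\|\psi_k-\psi_k'\|^2/8}\Bigr)\\&\le10^4\kappa^2\sum_{k<N}(N-k)^2\int\xi_k\xi_k'\|y_k-y_k'\|^2.\end{aligned}\tag{2.8}$$

**Step 3. The skew-adjoint operators.** Let $Y=\bigoplus_{k<N}L^2(\Omega^k;\mathbb R\oplus\ell^2)$, and put $\eta_k=4\cdot10^6\kappa^2(N-k)^4$. On the $k$th summand, define $K_v$ pointwise and define the component $h_k$ of $h$ by
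$$K_v(a,b)=\eta_kq^k\chi_k^v\,\bigl(\langle v_k,b\rangle,-av_k\bigr),\qquad h_k=\frac{\xi_k}{40(N-k)}\,(1,y_k).$$
The operator $K_v$ is bounded and skew-adjoint. By (2.7),
$$\|h\|^2\le\frac2{1600}\sum_{j\ge1}j^{-2}\le\frac1{400},$$
which completes (a). Again by (2.7),
$$\sum_vw_v\|K_vh\|^2\le\sum_{k<N}\eta_k^2q^k\int\xi_k^2\mu_k(1+\mu_k^2)\le q^N\cdot2(4\cdot10^6\kappa^2)^2\sum_{j\ge1}j^8q^{-j}.$$
This proves (c) with $\Gamma$ independent of $N$.

On the $k$th summand, $K_w(a,b)=\eta_k(\langle y_k,b\rangle,-ay_k)$. Hence
$$\langle K_wh,h'\rangle=\sum_{k<N}\frac{\eta_k}{1600(N-k)^2}\int\xi_k\xi_k'\langle y_k,y_k-y_k'\rangle.$$
By skew-adjointness,
$$-4\langle K_wh-K_{w'}h',h-h'\rangle=4\langle K_wh,h'\rangle+4\langle K_{w'}h',h\rangle.$$
This equals the last expression in (2.8), which proves (d). $\square$

We first settle the finite case. Only the weights $w_1,\dots,w_N$ matter there.

**Theorem 2.7** *Consider a problem in which $T_i=I$ for $i>N$. There are positive weights $w_1,\dots,w_N$ with sum one such that*
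$$r(u_\alpha(w))\le\sqrt\alpha\,\|u^*\|,\quad\forall\alpha>0.$$

*Proof* For positive weights, put $g_i(w)=\sup_{\alpha>0}\|B_iu_\alpha(w)\|^2/\alpha$. By Lemma 2.4, $g_i$ is finite and lower semicontinuous. We claim that
$$\sum_{i=1}^Nw_ig_i(w)\le\|u^*\|^2/2.\tag{2.9}$$
Fix $t_1,\dots,t_N>0$. List their distinct values as $s_1<\dots<s_m$, and take $s_0\in(0,s_1)$. By the Cauchy–Schwarz inequality,
$$\frac{\|B_iu_{t_i}-B_iu_{s_0}\|^2}{t_i}\le\sum_{l=1}^m\frac{\|B_iu_{s_l}-B_iu_{s_{l-1}}\|^2}{s_l-s_{l-1}}.$$
Multiply by $w_i$ and sum over $i$. By Lemma 2.4(iii), the right side is then at most
$$\frac12\sum_{l=1}^m\bigl(\|u_{s_{l-1}}\|^2-\|u_{s_l}\|^2\bigr)\le\frac12\|u^*\|^2.$$
As $s_0\to0$, we have $B_iu_{s_0}\to0$. Taking the supremum over each $t_i$ gives (2.9).

For a probability vector $p\in\mathbb R^N$, put $w_i(p)=p_i/2+1/(2N)$. By (2.9), $\sum_ip_ig_i(w(p))\le\|u^*\|^2$. The closed sets $E_i=\{p:g_i(w(p))\le\|u^*\|^2\}$ therefore satisfy the hypothesis of Lemma 2.3. Any point of their intersection gives the required weights. $\square$

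**Remark** For each $\alpha\in(0,1)$, this bound is sharp within a factor of two. In $\mathbb R^2$, take $G=0$, $u^*=(-1,0)$, $e_\pm=(\sqrt\alpha,\pm\sqrt{1-\alpha})$ and $B_\pm u=\langle u-u^*,e_\pm\rangle e_\pm$. Let $|w|=1$, $x=u_\alpha(w)-u^*$ and $r=r(u_\alpha(w))$. Then $r\ge\sqrt\alpha\,x_1$, and the first coordinate of the regularized equation gives $\alpha(1-x_1)\le\sqrt\alpha\,r$. Hence $r\ge\sqrt\alpha/2$.

Although the bound in Theorem 2.7 does not depend on $N$, no bound tending to zero with $\alpha$ holds for infinite families.

**Theorem 2.8** *There is an absolute constant $c\in(0,1/2)$ such that, for every $\alpha\in(0,1]$, some family on $\ell^2$ satisfies $\|u^*\|\le1$ and*
$$r(u_\alpha(w))\ge c\quad\text{for all }w\in\ell^1_+\text{ with }|w|=1.$$

*Proof* Put $\alpha_*=1/(25(1+\Gamma))$ and $c=\alpha_*/(160q)$. If $\alpha>\alpha_*/q$, take $B_iu=u+f$ for all $i$, where $f$ is a unit vector. The residual is then $\alpha/(1+\alpha)\ge c$.

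Otherwise, choose $N\ge1$ with
$$\alpha_*/q<\alpha q^N\le\alpha_*,$$
and apply Lemma 2.6. Identify $H=\mathbb R\oplus X\oplus Y$ with $\ell^2$, put $f=(1,0,0)$, and extend $P_v$ by zero to $H$.

**Step 1. The mappings.** For $v\in V$ and a finitely supported probability vector $w$ on $V$, with associated $\xi,h,\psi$, put
$$x(w)=\bigl(\tfrac12,\tfrac12\xi,h\bigr),\qquad p_v(w)=\bigl(\tfrac12,-\tfrac12\xi,K_vh-K_wh\bigr).$$
Skew-adjointness and (a) give $\langle p_v(w),x(w)\rangle=0$. Skew-adjointness and (d) give
$$\langle p_v(w)-p_v(w'),x(w)-x(w')\rangle=-\tfrac14\|\xi-\xi'\|^2-\langle K_wh-K_{w'}h',h-h'\rangle\ge0.$$
So, for fixed $v$, the pairs $(x(w),2\alpha p_v(w))$ together with $(0,0)$ form a monotone set. By Lemma 2.2, there is a firmly nonexpansive $D_v:H\to H$ with
$$D_v0=0,\qquad D_v\bigl(x(w)+2\alpha p_v(w)\bigr)=2\alpha p_v(w)\quad\text{for every such }w.\tag{2.10}$$
Put $\zeta=\alpha q^N/5<1$, and define
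$$B_vu=\tfrac12(D_v+\zeta P_v)(u+f).$$
These mappings are firmly nonexpansive and vanish at $-f$.

**Step 2. The regularized solution.** Fix $w$ as above, and write $x=x(w)$, $p_v=p_v(w)$ and $\bar h=(0,0,h)$. Then
$$\sum_vw_vp_v=f-x+\bar h,\qquad\sum_vw_v\|p_v\|^2\le\tfrac12+\sum_vw_v\|K_vh\|^2\le(1+\Gamma)q^N.\tag{2.11}$$
Let $u$ solve $\sum_vw_vB_vu+\alpha u=0$, and put $\hat x=u+f$. Thus
$$\sum_vw_vD_v\hat x+\zeta P_w\hat x=2\alpha(f-\hat x).\tag{2.12}$$
Taking the inner product with $\hat x$ shows that $\|\hat x\|\le1$.

Put $d=\hat x-x$ and $\delta_v=D_v\hat x-2\alpha p_v$. By (2.10) and firm nonexpansiveness,
$$\langle\delta_v,d\rangle\ge\|\delta_v\|^2+2\alpha\langle\delta_v,p_v\rangle\ge-\alpha^2\|p_v\|^2.$$
By (2.11) and (2.12), $\sum_vw_v\delta_v=-2\alpha(d+\bar h)-\zeta P_w\hat x$. Also $\langle P_w\hat x,d\rangle\ge\langle P_wx,d\rangle$. Combining these facts gives
$$\|d\|^2\le\Bigl(\|h\|+\frac\zeta{2\alpha}\|P_wx\|\Bigr)\|d\|+\frac\alpha2(1+\Gamma)q^N\le\frac{\|d\|}{10}+\frac1{50},$$
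where we used (a), (b) and the choice of $N$. Hence $\|d\|\le1/5$.

By (b), $\|P_\psi\hat x\|\ge0.495-0.2>1/4$. Since $\|\hat x\|\le1$ and $\langle D_\psi\hat x,\hat x\rangle\ge0$, we obtain
$$\|B_\psi u\|\ge\langle B_\psi u,\hat x\rangle\ge\frac\zeta2\|P_\psi\hat x\|^2\ge\frac\zeta{32}\ge c.\tag{2.13}$$

**Step 3. A countable subfamily.** Let $V_0\subset V$ be a singleton. Obtain $V_{l+1}$ from $V_l$ by adding the element $\psi$ associated with each rational probability vector finitely supported in $V_l$. The union of the sets $V_l$ is countable. List it as $v(1),v(2),\dots$, allowing repetitions, and put $B_i=B_{v(i)}$.

A finitely supported rational probability vector $w$ on the positive integers induces one on some $V_l$. The associated $\psi$ occurs in our list, so (2.13) gives $r(u_\alpha(w))\ge c$. Such vectors are dense in $\{w\in\ell^1_+:|w|=1\}$, and $w\mapsto r(u_\alpha(w))$ is continuous by Lemma 2.4(ii). This proves the theorem. $\square$

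**Remark** Gradient mappings, such as $B_i=I-P_{C_i}$ with $C_i$ closed and convex, cannot give such examples for small $\alpha$. This follows from a standard duality argument. Let $C=H$, $G=0$ and $B_i=\nabla J_i$, where $J_i$ is convex with minimum zero. Put
$$\mathcal V(w)=\min_x\Bigl\{\frac\alpha2\|x\|^2+\sum_iw_iJ_i(x)\Bigr\}\le\frac\alpha2\|u^*\|^2.$$
For $t\in(0,1)$, choose a probability vector $w$ at which $\mathcal V$ is within $t^2$ of its supremum over such vectors. Fix $i$, let $w'$ be $(1-t)w$ with mass $t$ added at $i$, and put $u'=u_\alpha(w')$. Then
$$\mathcal V(w)+t^2\ge\mathcal V(w')\ge(1-t)\mathcal V(w)+tJ_i(u').$$
Hence $\|B_iu'\|^2\le2J_i(u')\le\alpha\|u^*\|^2+2t$, while $\|u'-u_\alpha(w)\|\le2t\|u^*\|/\alpha$. Letting $t\to0$ gives $\inf_{|w|=1}r(u_\alpha(w))\le\sqrt\alpha\,\|u^*\|$.

We now fix one problem and let $\alpha\to0$.

**Theorem 2.9** *Let $\rho:(0,1]\to(0,\infty)$ be nondecreasing.*

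(i) *If $\int_0^1\rho(\alpha)^2\,d\alpha/\alpha=\infty$, then, for every problem, the admissible weights satisfying*
$$\liminf_{\alpha\to0}\frac{r(u_\alpha(w))+\alpha}{\rho(\alpha)}=0$$
*form a dense $G_\delta$ subset of $\ell^1_+$.*

(ii) *Suppose that the integral is finite. Let $\sigma:(0,1]\to(0,\infty)$ be any nondecreasing function tending to zero at zero. Then there is a family on $\ell^2$ such that, for every nonzero $w\in\ell^1_+$,*
$$\lim_{\alpha\to0}\frac{r(u_\alpha(w))}{\rho(\alpha)}=\infty,\qquad\limsup_{\alpha\to0}\frac{r(u_\alpha(w))}{\sigma(\alpha)}=\infty.$$

*Proof* (i) For an integer $m\ge1$, let $U_m$ be the set of $w\in\ell^1_+$ such that $r(u_\alpha(w))+\alpha<\rho(\alpha)/m$ for some $\alpha<1/m$. It is open by Lemma 2.4(ii).

To prove density, take $w^0\in\ell^1_+$ and $s_0\in(0,1/m)$. Given $(w^k,s_k)$, put $r_k=r(u_{s_k}(w^k))$. If $r_k\ge s_k$, obtain $(w^{k+1},s_{k+1})$ from Lemma 2.5. Otherwise, take $(w^{k+1},s_{k+1})=(w^k,s_k/9)$.

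The norms $\|u_{s_k}(w^k)\|$ are nondecreasing and at most $\|u^*\|$. Hence
$$\sum_k(r_k+s_k)^2\log\frac{s_k}{s_{k+1}}\le1600\|u^*\|^2+4\log9\sum_ks_k^2<\infty.$$
On the other hand,
$$\sum_k\rho(s_k)^2\log\frac{s_k}{s_{k+1}}\ge\int_0^{s_0}\rho(\alpha)^2\frac{d\alpha}\alpha=\infty.$$
So some $w^k$ lies in $U_m$. Since $|w^k-w^0|\le s_0/8$ and $s_0$ can be arbitrarily small, $U_m$ is dense. The sets $\{w:w_i>0\}$ are also open and dense in $\ell^1_+$. Baire's theorem proves (i).

(ii) Put $\theta=1-c/2$. For $k\ge1$, let $(B_i^k)_i$ be the family of Theorem 2.8 for the parameter $\theta^k$. Let $B_i^0u=u+f$, with $\|f\|=1$. Given a positive sequence $a=(a_k)_{k\ge0}\in\ell^2$, define on the Hilbert sum of copies of $\ell^2$
$$B_ix=\bigl(a_kB_i^k(x_k/a_k)\bigr)_{k\ge0}.\tag{2.14}$$
The $k$th block has a common zero of norm at most $a_k$. So the mappings (2.14) are well defined and firmly nonexpansive, and $\|u^*\|\le\|a\|_{\ell^2}$. The regularized equation splits into blocks.

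For $w\in\ell^1_+$ and $\alpha>0$, let $k=k(\alpha,w)$ be the least integer $k\ge0$ with $\theta^{k+1}|w|<\alpha$. We claim that
$$\sup_i\|(B_iu_\alpha(w))_k\|\ge ca_k/2.\tag{2.15}$$
If $k=0$, the left side is $a_0\alpha/(\alpha+|w|)\ge a_0/3$. If $k\ge1$, then $\theta^{k+1}<\alpha/|w|\le\theta^k$. The $k$th component of $u_\alpha(w)$, divided by $a_k$, is the regularized solution for $(B_i^k)_i$ with weights $w/|w|$ and parameter $\alpha/|w|$. By Lemma 2.4(ii), it is within $1-\theta=c/2$ of the solution with parameter $\theta^k$. Theorem 2.8 now gives (2.15).

The integral condition implies $\sum_k\rho(\theta^{k/2})^2<\infty$. We can therefore choose $a\in\ell^2$ with
$$a_k\ge\frac1{k+1},\qquad\frac{a_k}{\rho(\theta^{k/2})}\to\infty,\qquad\limsup_k\frac{a_k}{\sigma(\theta^{k/2})}=\infty.\tag{2.16}$$
For the last property, require $a_k\ge\sigma(\theta^{k/2})^{1/2}$ along a sufficiently sparse subsequence.

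Fix $w\ne0$. As $\alpha\to0$, the index $k=k(\alpha,w)$ tends to infinity and takes every large integer value. Moreover, $\alpha\le|w|\theta^k\le\theta^{k/2}$ for small $\alpha$. Both conclusions follow from (2.15), (2.16) and the monotonicity of $\rho$ and $\sigma$. $\square$

The same arguments give the exact order when the weights and the parameter are optimized together.

**Corollary 2.10** *For $0<\delta\le1/2$, let $\mathcal R(\delta)$ be the supremum, over all problems with $\|u^*\|\le1$, of*
$$\inf\{r(u_\alpha(w)):w\in\ell^1_+,\ |w|\le1,\ \delta\le\alpha\le1\}.$$
*There is an absolute constant $c'>0$ such that*
$$\frac{c'}{\sqrt{\log(1/\delta)}}\le\mathcal R(\delta)\le\frac{20}{\sqrt{\log(1/\delta)}}.$$

*Proof* Apply Lemma 2.5 repeatedly, starting from $w=0$ and $\alpha=1$, until the parameter falls below $\delta$. All the weights satisfy $|w|\le1/8$. Summing the inequalities shows that the smallest residual $r$ among the pairs to which the lemma was applied satisfies $r^2\log(1/\delta)\le400$.

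For the lower bound, put $L=\lfloor\log(1/\delta)/\log(1/\theta)\rfloor$. Use (2.14) with $a_k=(2L+2)^{-1/2}$ for $k\le L$ and $\|a\|_{\ell^2}\le1$. For every allowed pair we have $k(\alpha,w)\le L$, so (2.15) applies. $\square$

Thus, with weights of sum at most one and $\|u^*\|\le1$, a small residual $\varepsilon$ is reached at $\alpha=\varepsilon^2$ for every finite family. For the worst infinite families it requires $\log(1/\alpha)$ of order $\varepsilon^{-2}$.

## 3 Application

We transfer the test of Theorem 2.9 to the iteration (1.2).

**Theorem 3.1** *Let $(\rho_n)_{n\ge1}$ be positive and nonincreasing.*

(i) *If $\sum_n\rho_n^2/n=\infty$, then every problem has admissible weights and parameters satisfying (1.3) such that $\liminf_nr(z_n)/\rho_n=0$ for every $z_0\in C$.*

(ii) *Suppose that $\sum_n\rho_n^2/n<\infty$. Let $(\sigma_n)_{n\ge1}$ be any positive nonincreasing sequence tending to zero. Then there is a family on $\ell^2$ such that*
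$$\lim_n\frac{r(z_n)}{\rho_n}=\infty,\qquad\limsup_n\frac{r(z_n)}{\sigma_n}=\infty$$
*for all admissible weights, all parameters satisfying (1.3), and all starting points.*

*Proof* We begin with the tracking estimate of [1]. Put
$$b_n=\alpha_n\beta_n/2,\qquad\varepsilon_n=|\alpha_n-\alpha_{n+1}|/\alpha_n,\qquad\Delta_n=\|z_n-u_{\alpha_n}(w)\|.$$
By (1.3), $\beta_n\to0$, $b_n\to0$ and $\varepsilon_n=o(b_n)$. The map applied to $z_n$ in (1.2) fixes $u_{\alpha_n}(w)$. For large $n$, its Lipschitz constant is at most
$$\bigl(1-2\alpha_n\beta_n+\beta_n^2(1+|w|+\alpha_n)^2\bigr)^{1/2}\le1-b_n.$$
With Lemma 2.4(ii), this gives, for large $n$,
$$\Delta_{n+1}\le(1-b_n)\Delta_n+\varepsilon_n\|u^*\|.\tag{3.1}$$

(i) Take $\alpha_n=(n+1)^{-1/4}$. Define $\rho(\alpha)=\rho_n$ on $(\alpha_{n+1},\alpha_n]$, with $\rho_0=\rho_1$. The integral in Theorem 2.9 diverges. Choose $w$ as in part (i) of that theorem, and put $\beta_n=\alpha_n/(4+|w|)^2$. Then (1.3) holds.

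Here $\varepsilon_n=O(1/n)$, while $\alpha_n(b_n-\varepsilon_n)$ has order $n^{-3/4}$. So, for all large $n$ and every $M\ge1$,
$$(1-b_n)M\alpha_n+\varepsilon_n\|u^*\|\le(1-\varepsilon_n)M\alpha_n=M\alpha_{n+1}.$$
Induction in (3.1) yields $\Delta_n=O(\alpha_n)$. For $\alpha\in(\alpha_{n+1},\alpha_n]$, Lemma 2.4(ii) now gives
$$r(z_n)\le r(u_\alpha(w))+\Delta_n+\varepsilon_n\|u^*\|\le r(u_\alpha(w))+O(\alpha).$$
The conclusion follows from the choice of $w$.

(ii) Put $\rho(\alpha)=\rho_{\lfloor1/\alpha\rfloor}$ and $\sigma(\alpha)=\sigma_{\lfloor1/\alpha\rfloor}$. These functions satisfy the hypotheses of Theorem 2.9(ii). Take the family (2.14) with $a$ as in (2.16), and fix the weights, the parameters and $z_0$.

The iteration splits into blocks. Let $\Delta_{n,k}$ be the norm of the $k$th component of $z_n-u_{\alpha_n}(w)$. Applying (3.1) in each block, we find $n_0$, independent of $k$, such that for $n\ge n_0$ we have $b_n<1$, $\varepsilon_n\le cb_n/8$ and
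$$\Delta_{n+1,k}\le(1-b_n)\Delta_{n,k}+b_n\,ca_k/8.$$
Since $\alpha_{n+1}\ge(1-b_n)\alpha_n$ for $n\ge n_0$, it follows that
$$\Delta_{n,k}\le\frac{ca_k}8+\Delta_{n_0}\prod_{l=n_0}^{n-1}(1-b_l)\le\frac{ca_k}8+\frac{\Delta_{n_0}}{\alpha_{n_0}}\alpha_n.$$

Put $k_n=k(\alpha_n,w)$. Then $k_n\to\infty$, and for large $n$ we have $\alpha_n\le|w|\theta^{k_n}$, which is $o(a_{k_n})$ by (2.16). Hence $\Delta_{n,k_n}\le ca_{k_n}/4$ for large $n$. Each block of $B_i$ is nonexpansive, so (2.15) gives
$$r(z_n)\ge ca_{k_n}/4\quad\text{for large }n.\tag{3.2}$$

Since $\alpha_{n+1}/\alpha_n\to1$, the sequence $(k_n)$ takes every sufficiently large integer value. Also
$$\Bigl|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Bigr|=\frac{\varepsilon_n}{\alpha_{n+1}}\to0,$$
so $\alpha_n\ge1/n$ for large $n$. Consequently $\rho_n\le\rho(\alpha_n)\le\rho(\theta^{k_n/2})$ for large $n$, and likewise $\sigma_n\le\sigma(\theta^{k_n/2})$. Now (3.2) and (2.16) prove both assertions. $\square$

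**Remark** For example, one family of nonexpansive mappings forces
$$r(z_n)\ge\frac1{\sqrt{\log n}\,\log\log n}$$
for all large $n$, in every run covered by Theorem 1.1. No problem forces $r(z_n)\ge1/\sqrt{\log n}$ in the same sense. These bounds concern the methods (1.1) and (1.2), and make no claim about other algorithms. Our construction is nonlinear, and we do not know whether Theorem 2.8 holds with affine mappings.
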